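# When Does an Empty Storage Start to Inject? A Critical Ratio of the Injection and Release Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a falling forward curve the intrinsic strategy leaves an empty storage empty. We ask when the optimal stochastic strategy does the same, for a storage with constant rate limits and no operating costs. The answer depends on the ratio $\rho$ of the maximal injection and release rates, and changes at an explicit constant $\rho_c=22.36\ldots$ If the forward curve is a straight line with a Brownian slope, then for every capacity and horizon the two decisions at an empty storage agree in all states if and only if $\rho\ge\rho_c$. In that case we find the large-storage limit of the trigger price in closed form. Below $\rho_c$ injection starts at a negative slope, whose size is $\exp(-\Theta((\rho_c-\rho)^{-1/2}))$ as $\rho\uparrow\rho_c$. The same constant appears in the lognormal one-factor model with a flat initial curve. There the decisions differ in some states for every contract with $\rho<\rho_c$, and they always agree if $\rho\ge\rho_c$ and the storage can be emptied sufficiently quickly.

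## 1 Introduction

The owner of a storage decides whether to buy or sell by comparing the spot price with a trigger price. The intrinsic trigger price treats today's forward curve as fixed, while the stochastic one accounts for its future moves. Lesnik [1] derived the conditions under which the intrinsic trajectory meets and leaves the volume boundaries. He also argued, by a first order expansion, that the two trigger prices are close. His boundary conditions concern the intrinsic problem only. We ask what becomes of the simplest of them under uncertainty: when should an empty storage start to inject?

If the forward curve is falling, the intrinsic strategy waits. Yet injection takes time, and gas bought a little early gives the owner a head start should the curve turn upwards. One might expect every finite injection rate to make some early buying worthwhile. This turns out to be false.

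Much is known about the general shape of the solution. Without rate limits, mean-reverting prices lead to a single critical price [2]. With rate limits the optimal policy has a basestock structure [3], and rolling intrinsic exercise is often nearly optimal but not exactly so [4, 5]. The marginal value of a continuous time swing contract is studied in [6]. For independent prices, Anunrojwong, Kumar and Kumar [7] recently showed that starting empty can change the order of the regret, and described the protective stock that a good policy builds. To our knowledge, none of this work finds a threshold at which early injection disappears exactly.

In this paper we find such a threshold for a storage with constant rate limits and no operating costs. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\eta_c=0.47286\ldots$ be the positive root of
$$\eta^3(\eta^2+5)\,\Phi(\eta)=(2-4\eta^2-\eta^4)\,\varphi(\eta).\tag{1.1}$$
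The critical ratio of the injection rate to the release rate is
$$\rho_c=5/\eta_c^2=22.36\ldots\tag{1.2}$$
For a straight forward curve with Brownian slope, early injection occurs exactly when the ratio is below $\rho_c$, and the transition is of infinite order (Theorem 1). Below $\rho_c$, early injection occurs in every model whose slope is locally Brownian at zero (Theorem 2). From $\rho_c$ on, it is absent in the one-factor model of [1], provided the storage can be emptied sufficiently quickly (Theorem 3).

The proofs use explicit upper and lower barriers for the trigger price, so no regularity of the unknown exercise boundary is needed. Our self-similar barriers extend the square-root solution of the optimal stopping problem for integrated Brownian motion [8]. The exchange argument in Lemma 1(a) is the usual one for lattice programs [9]. The idea that two merging scale-invariant solutions produce an exponentially small scale is familiar from physics [10].

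Sec. 2 formulates the problem and Sec. 3 builds the barriers. Sec. 4 treats the Brownian slope, and Sec. 5 treats other price models. The results are discussed in Sec. 6. Two general lemmas are proved in the appendices.

## 2 Problem formulation

We work under the pricing measure, with zero interest and trivial initial information. The spot price satisfies $ds_t=\mu_t\,dt+dM_t$, where $M$ is a martingale and $\mu$ is continuous and adapted, with $E\sup_{t\le T}|\mu_t|<\infty$. The forward curve is $F(t,t')=E_t s_{t'}$. Thus $\mu_t$ is the *slope* of the curve at the prompt date.

Choose the unit of volume so that the maximal release rate is $1$. The maximal injection rate is then $\rho>0$. A *trajectory* is an adapted Lipschitz process $x$ with
$$-1\le\dot x_t\le\rho,\qquad 0\le x_t\le Q,\qquad x_T=0 .$$
Here $0<Q\le\infty$ and $0<T<\infty$. Every trajectory is bounded by $L=\min(Q,T)$, which is also the longest time needed to empty the storage.

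Integration by parts shows that the option value at initial volume $q$ is $qs_0+W(q)$, where
$$W(q)=\sup_{x_0=q}E\int_0^T x_t\mu_t\,dt .\tag{2.1}$$
The function $W$ is concave. The stochastic trigger price is the marginal value of gas,
$$C_{st}(q)=s_0+D(q),\qquad D(q)=W'(q+),\qquad 0\le q<L .$$
The intrinsic trigger price is defined in the same way, with $E\mu_t$ in place of $\mu_t$. We say that the empty storage *injects* if $D(0)>0$ and *waits* if $D(0)=0$. At later times these notions refer to the restarted problem.

### 2.1 Elementary properties

Below, time integrals are cut off at $T$, and $d^\pm=\max(\pm d,0)$.

**Lemma 1.**

(a) *For $q<q'$, the difference $W(q')-W(q)$ does not decrease when $Q$, $T$ or the process $\mu$ is increased.*

(b) *Let $z_\tau\le x_\tau$ at a stopping time $\tau$. Given the trajectory $x$, one can continue $z$ so that*
$$E_\tau\int_\tau^T(x-z)\mu\,dt\le (x_\tau-z_\tau)\,E_\tau\int_\tau^{\tau+L/\rho}\mu^+dt .\tag{2.2}$$
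*Given the trajectory $z$, and provided $x_\tau\le\min(Q,T-\tau)$, one can continue $x$ so that*
$$E_\tau\int_\tau^T(x-z)\mu\,dt\ge-\int_{z_\tau}^{x_\tau}\Big(E_\tau\int_\tau^{\tau+\ell}\mu^-dt\Big)d\ell .\tag{2.3}$$

(c) *Always $D(0)\ge0$, and $D(0)>0$ if $\mu_0>0$.*

(d) *If $D(0)>0$, no optimal trajectory from $0$ stays empty up to an almost surely positive stopping time.*

The proof is in Appendix A. If the forward curve is nonincreasing, the intrinsic problem has $W(q)\le0=W(0)$, so the intrinsic strategy waits. If the slope is positive, both strategies inject, by (c).

### 2.2 Price models

Let $B$ be a Brownian motion of the filtration. Our two main models have $\mu=NY$ with $N>0$ and
$$dY=\beta_t\,dt+dB,\qquad dN=N(\gamma_t\,dt+\kappa\,dB).\tag{2.4}$$

In the **tilt model**, $N=\nu$ is constant and $Y_t=y+B_t$. The curve $F(t,t')=s_t+\mu_t(t'-t)$ is a straight line, and its level may move by any martingale. The value (2.1) does not depend on information other than $B$. Indeed, a trajectory can be replaced by its conditional expectation given the path of $B$, which is again a trajectory with the same profit.

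In the **one-factor model** used in [1],
$$dF(t,t')/F(t,t')=-\sigma e^{-\alpha(t'-t)}dB_t,\qquad\alpha,\sigma>0 .$$
We assume that $\Lambda=\log F(0,\cdot)$ is $C^2$. Put $X_t=-\sigma\int_0^te^{-\alpha(t-u)}dB_u$ and $\Sigma_t=\operatorname{Var}X_t$. Then
$$F(t,t')=F(0,t')\exp(aX_t-a^2\Sigma_t/2),\qquad a=e^{-\alpha(t'-t)} .\tag{2.5}$$
Itô's formula gives (2.4) with $N=\alpha\sigma s$ and $Y=(\Lambda'/\alpha+\Sigma-X)/\sigma$, where
$$\beta=(\Lambda''/\alpha+\Lambda'+\sigma^2-\alpha\Sigma)/\sigma-\alpha Y,\qquad\gamma=\alpha\sigma Y,\qquad\kappa=-\sigma .$$

If $F(0,\cdot)$ is flat and $\mu_t\le0$, then $X_t\ge\Sigma_t$, and (2.5) is nonincreasing in $t'$. So in the tilt model, and in the one-factor model with a flat initial curve, *the intrinsic strategy injects into an empty storage exactly when $\mu_t>0$.*

## 3 Barriers for the trigger price

### 3.1 Comparison

Define
$$H(d)=\max_{-1\le u\le\rho}ud=\rho d^++d^-,\qquad \mathcal Ef=\tfrac12f_{yy}+\partial_qH(f)+y .$$
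Inequalities for $\mathcal Ef$ are understood in the sense of distributions. For a continuous piecewise smooth $f$, the only singular contribution comes from jumps of $f_y$.

Consider either model of Sec. 2.2. Let $I$ be an open interval, and suppose $|\beta+\kappa|\le K$ and $|\gamma|\le K$ while $Y\in I$. Let $f$ be locally Lipschitz on $[0,L]\times I$, with $f$ and $f_y$ of polynomial growth. For two trajectories $z\le x$ put
$$\Psi_t=N_t\int_{z_t}^{x_t}f(\ell,Y_t)\,d\ell .$$

**Lemma 2.** *Fix $\varepsilon>0$.*

(i) *Suppose $\mathcal Ef+K(|f|+|f_y|)\le0$ and $f(0,\cdot)\ge0$. Let $\tau_0\le\tau_1\le T$ be stopping times between which $Y$ stays in a closed subinterval of $I$. Suppose that on $\{\tau_1<T\}$*
$$N_{\tau_1}\min_{\ell\le L}f(\ell,Y_{\tau_1})\ge E_{\tau_1}\int_{\tau_1}^{\tau_1+L/\rho}\mu^+dt .\tag{3.1}$$
*Given a trajectory $x$, and $z\le x$ up to time $\tau_0$, one can continue $z$ so that*
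$$E\int_{\tau_0}^T(x-z)\mu\,dt\le E\Psi_{\tau_0}+\varepsilon .$$
*In particular, if $\tau_0=0$, then $D(q)\le N_0f(q,Y_0)$.*

(ii) *In the tilt model let $\nu=1$, $Q=1$, $T\ge2$ and $I=\mathbb R$. Suppose $\mathcal Ef\ge0$ and $f(1,\cdot)\le0$, and put*
$$G(y)=\int_0^1\Big[f(\ell,y)+E\int_0^\ell(y+B_t)^-dt\Big]^+d\ell .$$
*Given a trajectory $z$, and $x\ge z$ up to a fixed time $\tau_0\le1$, one can continue $x$ so that*
$$E\int_{\tau_0}^T(x-z)\mu\,dt\ge E\Psi_{\tau_0}-\|G\|_{L^1}/\sqrt T-\varepsilon .$$

The proof is in Appendix B.

### 3.2 The critical ratio

Let
$$h(\zeta)=E\big[((\zeta+B_1)^+)^3\big]=(\zeta^3+3\zeta)\Phi(\zeta)+(\zeta^2+2)\varphi(\zeta).$$
This function is positive, increasing and strictly convex, and it satisfies $h''+\zeta h'=3h$. For $\eta>0$ define
$$w(\eta)=1-\frac{\eta h'(\eta)}{h(\eta)},\qquad R(\eta)=\frac3{\eta^2}+\frac2{w(\eta)},\qquad p(\eta)=1+\frac{w(\eta)}2\Big(\frac3{\eta^2}-\rho\Big).$$
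The function $hw=h-\eta h'$ decreases strictly from $h(0)$ to $-\infty$. So $w$ has a single positive zero, $\eta_*=0.6388\ldots$ On $(0,\eta_*)$ we have $p=\frac w2(R-\rho)$, and $p(\eta_*)=1$.

**Lemma 3.** *On $(0,\eta_*)$ the function $R$ decreases from $\infty$ to $R(\eta_c)=\rho_c$ and then increases to $\infty$. Moreover $R''(\eta_c)>0$, $w(\eta_c)=\eta_c^2$, and $\eta w'/w=-3$ at $\eta_c$.*

*Proof.* The equation for $h$ gives
$$\eta w'=-w(1-w)-\eta^2(2+w).\tag{3.2}$$
Hence $\xi=\eta^2/w$ increases from $0$ to $\infty$, with $\xi'>0$. Substituting (3.2) into $R'$ gives
$$\tfrac12\eta^3R'=-3+\xi(1-w)+\xi^2(2+w)=(\xi-1)\big(3+(2+w)\xi\big).$$
The only critical point is therefore a nondegenerate minimum, at $w=\eta^2$. Written out, this equation is (1.1). There $R=5/\eta^2$, and (3.2) gives $\eta w'/w=-3$. ∎

For $\rho\ge\rho_c$ we denote by $\eta_\rho\in[\eta_c,\eta_*)$ the largest root of $R(\eta)=\rho$.

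### 3.3 A family of barriers

Let $\eta(u)$ be a smooth nondecreasing function of $u=\log q$, with values in a compact subset of $(0,\eta_*]$. Let $\delta\ge0$ be a constant, and put
$$\omega=1-(\eta+\delta)\frac{h'(\eta)}{h(\eta)},\qquad\lambda=\frac{2\eta'}\eta,\qquad k=\frac{\omega(1+\lambda)}2 .$$
We assume $\omega\ge0$. Let $\Gamma$ be the increasing curve $y=\eta(\log q)\sqrt q$. With $\zeta=y/\sqrt q$, define
$$f(q,y)=\begin{cases}q^{3/2}\Big[\zeta+\delta-(\eta+\delta)\dfrac{h(\zeta)}{h(\eta)}\Big]&\text{below }\Gamma,\\[2mm] k\,y\,\big(y^2/\eta^2-q\big)&\text{above }\Gamma.\end{cases}\tag{3.3}$$
In the first line $\eta$ is taken at the point of $\Gamma$ with the same $q$. In the second line $\eta$ and $k$ are taken at the point of $\Gamma$ with the same $y$. For $y\le0$ we set $f(0,y)=0$, by continuity.

Along $\Gamma$ write $\mathsf d=y\frac d{dy}=\frac2{1+\lambda}\frac d{du}$. Both expressions in (3.3) vanish on $\Gamma$, and both have $f_y=q\omega$ there. The bracket in the first line is concave in $\zeta$, so $f\le0$ below $\Gamma$. Clearly $f\ge0$ above $\Gamma$.

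The function $q^{3/2}h(\zeta)$ solves $\partial_q=\frac12\partial_{yy}$. Direct differentiation therefore gives
$$\mathcal Ef=\sqrt q\,\Big[\eta'\omega\,\frac{h(\zeta)}{h(\eta)}-\frac32\delta\Big]\qquad\text{below }\Gamma,\tag{3.4}$$
$$\frac{\mathcal Ef}y=1+k\Big(\frac3{\eta^2}-\rho\Big)+\frac12(5\mathsf d+\mathsf d^2)\frac k{\eta^2}-\frac q{2y^2}(\mathsf d+\mathsf d^2)k\qquad\text{above }\Gamma.\tag{3.5}$$
Note that $q/y^2\le\eta^{-2}$ above $\Gamma$.

For constant $\eta$ and $\delta=0$ we obtain the self-similar function
$$f_\eta(q,y)=\begin{cases}qy-\eta\,q^{3/2}\,h(y/\sqrt q)/h(\eta),&y\le\eta\sqrt q,\\ \frac12w(\eta)\,y\,(y^2/\eta^2-q),&y\ge\eta\sqrt q.\end{cases}\tag{3.6}$$
It satisfies $\mathcal Ef_\eta=0$ exactly when $R(\eta)=\rho$.

## 4 Solution of the tilt model

The function $D$ is proportional to $\nu$, so we take $\nu=1$. We write $D^{Q,T}(q,y)$ when the dependence matters. Brownian scaling gives
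$$D^{r^2Q,\,r^2T}(r^2q,ry)=r^3D^{Q,T}(q,y).\tag{4.1}$$
By Lemma 1(a), the limit $D^\infty\le\infty$ as $Q,T\to\infty$ exists, and it obeys the same scaling.

The function $D(0,y)$ is nondecreasing in $y$. It is also lower semicontinuous, being a supremum of continuous difference quotients. Hence there is $y_0\in[-\infty,0]$ such that the empty storage injects exactly when $y>y_0$. The intrinsic rule corresponds to $y_0=0$.

**Theorem 1.** *In the tilt model the following hold.*

(i) *If $\rho\ge\rho_c$, then $y_0=0$ for every $Q$ and $T$. Every optimal trajectory that starts empty at a negative slope stays empty until the slope reaches zero. Moreover $D^\infty=f_{\eta_\rho}$.*

(ii) *If $\rho<\rho_c$, then $y_0<0$ for every $Q$ and $T$. Moreover $D^\infty\equiv+\infty$.*

(iii) *There are absolute constants $c,c',\Delta_0>0$ such that, for $0<\rho_c-\rho<\Delta_0$ and every $Q$ and $T$,*
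$$\exp\Big(-\frac{c}{\sqrt{\rho_c-\rho}}\Big)\le\frac{|y_0|}{\sqrt L}\le\exp\Big(-\frac{c'}{\sqrt{\rho_c-\rho}}\Big).$$

The rest of this section is the proof. We write $\Delta=\rho_c-\rho$.

### 4.1 Staying on the boundary

Let $\rho\ge\rho_c$. Lemma 2(i) applies to $f_{\eta_\rho}$ with $I=\mathbb R$, $K=0$ and $\tau_1=T$. It gives $D\le f_{\eta_\rho}$.

Now let $y\le0$, and let $\tau_0$ be the first zero of $Y$, capped at $T$. Take $z=0$ up to $\tau_0$. Since $f_{\eta_\rho}(\ell,0)\le0$, we have $\Psi_{\tau_0}\le0$. Thus every trajectory $x$, from any initial volume, satisfies
$$E\int_0^Tx\mu\,dt\le W(0)+E\int_0^{\tau_0}x\mu\,dt .\tag{4.2}$$
The slope is negative before $\tau_0$. Hence $W(q)\le W(0)$ for all $q$, so $D(0)=0$. Also, an optimal trajectory from $0$ must vanish on $[0,\tau_0]$.

### 4.2 A lower barrier

Fix $\eta_1\in(0,\eta_c/2)$. Take $\delta=0$, and let $\eta$ solve
$$\eta'=c_0(\eta-\eta_1)\,p(\eta)\quad(u\le0),\qquad\eta(0)=\eta_*,\tag{4.3}$$
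with $0<c_0\le1$. As $u\to-\infty$, $\eta$ decreases to $\eta_\rho$ if $\rho\ge\rho_c$, and to $\eta_1$ otherwise. In both cases $\lambda\to0$.

Define $f$ by (3.3) for $q\le1$ and $y\le\eta_*$, and put $f=0$ for $y>\eta_*$. Since $k=0$ at $y=\eta_*$, this function is continuous, and $f(1,\cdot)\le0$. We check that $\mathcal Ef\ge0$.

- Below $\Gamma$ this follows from (3.4).
- Above $\Gamma$, equation (4.3) gives $|\eta''|+|\eta'''|=O(\eta')$. So (3.5) reads $\mathcal Ef/y=p(\eta)+O(\eta')$, which is nonnegative once $c_0$ is small.
- For $y>\eta_*$ we have $\mathcal Ef=y>0$.
- At $y=\eta_*$ the derivative $f_y$ can only jump upwards, because $f\ge0$ just below this line.

The function $G$ of Lemma 2(ii) is integrable. For $y\le0$ we have $f(\ell,y)\le\ell y$, so $G(y)\le E\int_0^1(y+B_t)^+dt$. For $y>0$, $f^+$ is bounded and has bounded support. Put $c_1=\|G\|_{L^1}$. For $\rho\le\rho_c$, both $c_0$ and the bound on $c_1$ can be chosen to depend only on $\eta_1$.

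Lemma 2(ii) with $\tau_0=0$ gives
$$W^{1,T}(q',y)-W^{1,T}(q,y)\ge\int_q^{q'}f(\ell,y)\,d\ell-c_1/\sqrt T .$$
Use concavity, let $T\to\infty$, and then let $q'\downarrow q$. This yields $D^\infty\ge f$ for $q<1$. For $\rho\ge\rho_c$, scaling now gives
$$D^\infty(q,y)\ge\lim_{r\to0}r^{-3}f(r^2q,ry)=f_{\eta_\rho}(q,y).$$
Together with Sec. 4.1, this proves (i).

### 4.3 Leaving the boundary early

Let $\rho<\rho_c$. Fix $\bar q\ge0$ and $\bar y\in\mathbb R$, and take $\eta_1$ small. Define $u_1$ by $\eta(u_1)=2\eta_1$, and put $r=\eta_1e^{u_1/2}$. Then $\eta\le2\eta_1$ on the part of $\Gamma$ where $y\le2r$.

Start from $y=r\bar y$, with $Q=1$. Given a trajectory $z$ from $r^2\bar q$, let $x=z+r^2$ up to time $\tau_0=r^2$, and then continue $x$ by Lemma 2(ii). At time $\tau_0$ both volumes are at most $\bar\ell=(\bar q+\rho_c+1)r^2$, which is less than $1$ for small $\eta_1$. For $\ell\le\bar\ell$, formula (3.3) gives
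$$f(\ell,y')\ge-\ell|y'|-\ell^{3/2}\ \text{ for all }y',\qquad f(\ell,y')\ge\frac{r^3}{32\eta_1^2}\ \text{ for }r\le y'\le2r .$$
The second bound holds for small $\eta_1$, because then $k\ge1/4$ and $\bar\ell\le r^2/(8\eta_1^2)$.

The event $r\le Y_{\tau_0}\le2r$ has a positive probability that depends only on $\bar y$. Also $E\int_0^{\tau_0}(x-z)\mu\,dt=r^5\bar y$. Therefore
$$W^{1,T}(r^2\bar q+r^2,r\bar y)-W^{1,T}(r^2\bar q,r\bar y)\ge r^5\big(c_2\eta_1^{-2}-c_3\big)-c_1/\sqrt T,\tag{4.4}$$
where $c_2,c_3>0$ depend only on $\bar q$ and $\bar y$. By concavity and scaling, $D^\infty(\bar q,\bar y)\ge c_2\eta_1^{-2}-c_3$. Since $\eta_1$ is arbitrarily small, $D^\infty\equiv\infty$.

Now take $(\bar q,\bar y)=(0,-1)$, and fix $\eta_1$ so that the bracket in (4.4) is at least $2$. Take $T=c_4^2r^{-10}$ with $c_4=\max(c_1,2)$. Then $D^{1,T}(0,-r)>0$. Lemma 1(a) and (4.1) give $D^{\infty,1}(0,-r^6/c_4)>0$. For any contract we have $D^{Q,T}\ge D^{\infty,L}$, and so
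$$y_0\le-\sqrt L\;r^6/c_4<0 .\tag{4.5}$$
This proves (ii).

By Lemma 3, $p(\eta)\ge c_5\big(\Delta+(\eta-\eta_c)^2\big)$ on $[\eta_1,\eta_*]$, for some $c_5>0$ independent of $\rho<\rho_c$. Hence
$$|u_1|=\int_{2\eta_1}^{\eta_*}\frac{d\eta}{c_0(\eta-\eta_1)p(\eta)}=O(\Delta^{-1/2}).$$
With (4.5), this is the lower bound in (iii).

### 4.4 An upper barrier near the critical ratio

By (4.1) we may take $L=1$. Fix a smooth function $\chi$ with $0\le\chi'\le1$, equal to $u$ on $[-1,1]$ and locally constant outside $[-2,2]$. Put
$$U=c_6/\sqrt\Delta,\qquad\eta(u)=\eta_c+\Delta U\chi(u/U),\qquad\delta=\eta_c^2\Delta .$$
By Lemma 3 we can fix $c_6>0$ so small that $R(\eta)-\rho\le2\Delta$ for all $u$. In what follows $\Delta\to0$, and all estimates are uniform in $u$. We have $\eta-\eta_c=o(1)$, $0\le\eta'\le\Delta$ and $\eta'',\eta'''=o(\Delta)$.

Below $\Gamma$, (3.4) is negative, since $\omega\to\eta_c^2$. Above $\Gamma$, Lemma 3 gives
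$$\mathsf dk=-3\lambda k+o(\Delta),\qquad\mathsf d\frac k{\eta^2}=-5\lambda\frac k{\eta^2}+o(\Delta),\qquad\frac1k\le\frac2\omega\le\frac2{w(\eta)}+\frac{2\Delta}{\eta_c^3}.$$
The terms with $\mathsf d^2$ are $o(\Delta)$. Inserting these estimates in (3.5), we find
$$\frac{\mathcal Ef}{ky}\le R(\eta)-\rho+\frac{2\Delta-22\eta'}{\eta_c^3}+o(\Delta).$$
The right side is negative for $|u|\le U$, where $\eta'=\Delta$. For $u<-U$ it is $O(\Delta)$, and there $y\le y_1:=e^{-U/2}$.

Consequently, for any fixed $l$ and small $\Delta$, we have $\mathcal Ef\le y_1$ on $y<l+2$. The shifted function $\tilde f(q,y)=f(q,y+y_1)$ then satisfies $\mathcal E\tilde f\le0$ on $y<l+1$.

Let $\tau_1$ be the hitting time of $l$, capped at $T$. For $q\le1$ we have $\tilde f(q,l)\ge\frac14\eta_c^2\,l(l^2-1)$, while the right side of (3.1) is at most $l+1$. So (3.1) holds for a large absolute constant $l$. Lemma 2(i) gives
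$$D(0,-y_1)\le\tilde f(0,-y_1)=0 .$$
Thus $|y_0|\le y_1$, which is the upper bound in (iii). ∎

## 5 Other price models

### 5.1 Slow injection

Early injection is a local effect, and it needs no Markov assumption.

**Theorem 2.** *Let $\rho<\rho_c$. Suppose that $\mu_0=0$ and that, for some $\nu>0$,*
$$E\sup_{t\le\varepsilon}|\mu_t-\nu B_t|=o(\sqrt\varepsilon)\qquad(\varepsilon\to0).$$
*Then the empty storage injects, for every $Q$ and $T$. It still does so after any perturbation of $\mu$ that is sufficiently small in the norm $E\sup_t|\cdot|$.*

*Proof.* By Theorem 1(ii) there is $\theta\in(0,1)$ with $b=W^{\infty,1}(\theta,0)-W^{\infty,1}(0,0)>0$ in the tilt model. For horizon $\varepsilon\le L$ and slope $\nu B$, scaling gives $W(\theta\varepsilon)-W(0)=\nu b\,\varepsilon^{5/2}$.

Trajectories with this horizon are bounded by $\varepsilon$. Replacing $\nu B$ by $\mu$ therefore changes each of the two values by $o(\varepsilon^{5/2})$. So the difference is positive for small $\varepsilon$, and it stays positive under small perturbations. Lemma 1(a) transfers this inequality to the original contract, and concavity gives $D(0)>0$. ∎

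### 5.2 The one-factor model

**Theorem 3.** *In the one-factor model the following hold.*

(i) *If $\rho<\rho_c$, then for every $Q$, $T$ and $0<t<T$, the empty storage injects at all negative values of $Y_t$ sufficiently close to zero.*

(ii) *There is $L_0>0$, depending only on $\alpha$, $\sigma$ and bounds for $|\Lambda'|$ and $|\Lambda''|$, with the following property. If $\rho\ge\rho_c$ and $L\le L_0$, the empty storage injects exactly when $\mu_t>0$.*

*In particular, for a flat initial curve and $L\le L_0$, the intrinsic and stochastic decisions at an empty storage agree in every state if and only if $\rho\ge\rho_c$.*

*Proof.* The restarted problem has the form (2.4) with the same bounds, so we call its starting time $0$.

If $Y_0=0$, then $E\sup_{t\le\varepsilon}|\mu_t-N_0B_t|=O(\varepsilon)$. Also $\mu$ depends continuously on $Y_0$ in the norm of Theorem 2. This proves (i).

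For (ii), let $K\ge1$ bound $|\beta+\kappa|$ and $|\gamma|$ for $|Y|<1$. We correct the critical solution $f_c=f_{\eta_c}$ by a term of higher order. Write $\eta=\eta_c$ and $r^2=q+y^2$.

First, $\partial_qf_c\le-c_7r$ on both sides of the parabola $y=\eta\sqrt q$, for some $c_7>0$:

- Above the parabola, $\partial_qf_c=-\eta^2y/2$.
- For $y\le0$, $\partial_qf_c=y-\eta\sqrt q\,h''(\zeta)/(2h(\eta))$.
- For $0\le\zeta\le\eta$, write $f_c=q^{3/2}\psi(\zeta)$. Then $\partial_qf_c=\frac12\sqrt q\,(3\psi-\zeta\psi')$, where $\psi'>0$ and $\psi<0$ for $\zeta<\eta$.

Next put $P=y^4-6qy^2/\rho_c+3q^2/\rho_c^2$, so that $\frac12P_{yy}+\rho_cP_q=0$. Since $\rho_c\eta^2=5$, on the parabola
$$P=-\tfrac2{25}y^4,\qquad P_y=\tfrac85y^3 .$$
Hence there is $m>0$ for which the function
$$v=\begin{cases}y^4+8qy^2+5q^2,&y\le\eta\sqrt q,\\-y^4-q^2-mP,&y\ge\eta\sqrt q\end{cases}$$
is continuous. It is positive on the parabola, and $v_y$ jumps there from a positive to a negative value. Moreover
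$$\tfrac12v_{yy}-v_q=-2r^2\ \text{ below the parabola},\qquad\tfrac12v_{yy}+\rho_cv_q\le-2r^2\ \text{ above it}.$$

Let $f=f_c+Av$ with a constant $A>0$. For small $r>0$ we have $f_q\le0$. We also have $f>0$ on and above the parabola, because $f_c\ge0$ there and $f_c$ vanishes only on the parabola, where $v>0$.

For every $\rho\ge\rho_c$ it follows that $\partial_qH(f)\le\rho_cf_q$ above the parabola. Below it, $\partial_qH(f)\le-f_q$ whatever the sign of $f$. The jump of $f_y$ is downwards. Therefore $\mathcal Ef\le-2Ar^2$ for small $r$.

On the other hand, $|f|+|f_y|\le c_8r^2+O(Ar^3)$ with an absolute constant $c_8$. Take $A=Kc_8$. There is then $l\in(0,\frac12)$ such that, on $\{q\le l^2,\ |y|<2l\}$,
$$\mathcal Ef+K(|f|+|f_y|)\le0,\qquad f(q,0)\le0,\qquad f(0,y)>0\ \text{ for }y\ne0 .$$

Let $Y_0\le0$. Let $\tau_0$ be the first zero of $Y$, and let $\tau_1$ be the subsequent exit time from $(-l,l)$, both capped at $T$. The Gaussian dynamics of $Y$ and $\log N$ show that, for $L\le1$, the right side of (3.1) is at most $c_9LN_{\tau_1}$. The constant $c_9$ depends only on the stated parameters.

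Since $f(0,\pm l)>0$, condition (3.1) holds for all $L\le L_0$ once $L_0\le l^2$ is small. Lemma 2(i) now gives (4.2), exactly as in Sec. 4.1. Hence $D(0)=0$. For $Y_0>0$ the storage injects by Lemma 1(c). The last assertion of the theorem follows from Sec. 2.2. ∎

## 6 Discussion

We restore the original units. Then $\rho=r_{max}/|r_{min}|$ and $L=\min(Q/|r_{min}|,T)$.

- **Exactness of the intrinsic decision.** In the tilt model, and in the one-factor model with a flat initial curve, the intrinsic decision at an empty storage can be exactly optimal at a finite injection rate. This requires $\rho\ge\rho_c$, however small the volatility. A storage with equal rates therefore always injects early in some states.

- **A closed-form trigger price.** In the tilt model with $\rho\ge\rho_c$, the large-storage limit is
$$C_{st}=s+\nu f_{\eta_\rho}\big(q/|r_{min}|,\ \mu/\nu\big).$$
The limiting rule injects when $\mu>\eta_\rho\,\nu\sqrt{q/|r_{min}|}$. As $\rho$ grows from $\rho_c$ to infinity, $\eta_\rho$ grows from $0.4728\ldots$ to $0.6388\ldots$, the constant of the stopping problem [8].

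- **Volatility can delay injection.** Suppose that $\mu_0=0$ and that a seasonal curve rises on an initial interval. The intrinsic strategy injects: on a short horizon the highest trajectory is strictly the most profitable, and Lemma 1(a) applies. Under the assumptions of Theorem 3(ii), the optimal strategy waits.

- **Averaged trigger prices.** In [1] the stochastic trigger price is identified with the average of the trigger prices of individual spot paths. Theorem 1 shows that this identity is not exact. Take the tilt model with $M=0$, $\mu_0=0$ and $\rho\ge\rho_c$, so that $C_{st}(0)=s_0$. Every pathwise trigger price is at least $s_0$. It exceeds $s_0$ for slope paths uniformly close to $\mu_t=t$, and these have positive probability. So the average exceeds $C_{st}(0)$.

Some questions remain open. We have not shown that the condition $L\le L_0$ in Theorem 3(ii) can be dropped, so a slow mean-reverting storage may need a ratio larger than $\rho_c$. The two constants in Theorem 1(iii) are not matched. Operating costs and volume dependent rates are not covered.

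## Appendices

### A Proof of Lemma 1

(a) Let contract 2 have the larger capacity, horizon and slope. Take $x$ from $q'$ for contract 1, extended by zero after its horizon, and $z$ from $q$ for contract 2. Then $\min(x,z)$ is a trajectory from $q$ for contract 1, and $\max(x,z)$ is a trajectory from $q'$ for contract 2. The exchange raises the total profit by $E\int(x-z)^+(\mu^{(2)}-\mu^{(1)})\,dt\ge0$. Hence
$$W_1(q')+W_2(q)\le W_1(q)+W_2(q').$$

(b) For (2.2), let $z_t=\min(x_t,\ z_\tau+\rho(t-\tau))$. The gap $x-z$ is nonincreasing and vanishes by time $\tau+L/\rho$. For (2.3), let $x_t=\max(z_t,\ x_\tau-(t-\tau))$. Since $z_t\ge(z_\tau-(t-\tau))^+$, we have
$$0\le x_t-z_t\le\int_{z_\tau}^{x_\tau}1_{\{\ell>t-\tau\}}\,d\ell .$$

(c) Inequality (2.3) gives $W(q)-W(0)\ge-O(q^2)$, so $D(0)\ge0$.

For horizon $\varepsilon\le L$ and constant slope $\mu_0>0$, we have $W(\varepsilon)-W(0)=\mu_0\varepsilon^2/(2+2\rho)$. Replacing $\mu_0$ by the continuous process $\mu$ changes this by $o(\varepsilon^2)$. Now apply (a) and concavity.

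(d) Suppose that $z$ is optimal from $0$ and vanishes up to $\tau>0$. Choose a trajectory $x$ from some $q>0$ with profit $W(0)+b$, where $b>0$. Then $x^\theta=(1-\theta)z+\theta x$ has profit $W(0)+\theta b$.

The trajectory $\min(x^\theta_t,\rho t)$ starts at $0$ and differs from $x^\theta$ by at most $\theta q$. On the event $\{\tau\ge\theta L/\rho\}$, whose probability tends to $1$ as $\theta\to0$, the difference vanishes after time $\theta L/\rho$. Its profit is therefore $W(0)+\theta b-o(\theta)$. This exceeds $W(0)$ for small $\theta$, a contradiction. ∎

### B Proof of Lemma 2

For a trajectory $x$, define its defect
$$g^x_t=H\big(f(x_t,Y_t)\big)-\dot x_t\,f(x_t,Y_t)\ge0 .$$

(i) Let a bar denote convolution in $y$ with a narrow, smooth, even probability kernel. Mollify the barrier inequality and integrate it over $\ell\in[z,x]$. This gives
$$\int_z^x\Big(\tfrac12\bar f_{yy}+K|\bar f_y|+K|\bar f|\Big)d\ell+(x-z)y\le\overline{H(f)}(z,y)-\overline{H(f)}(x,y).$$
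By Itô's formula, the drift of $N_t\int_{z_t}^{x_t}\bar f(\ell,Y_t)\,d\ell$ is $N_t$ times
$$\dot x\bar f(x,Y)-\dot z\bar f(z,Y)+\int_z^x\Big(\tfrac12\bar f_{yy}+(\beta+\kappa)\bar f_y+\gamma\bar f\Big)d\ell .$$
Both models have all moments, so the stochastic integral has mean zero. Take expectations and let the kernel shrink. For any pair $z\le x$ we obtain
$$E\Big[\int_{\tau_0}^{\tau_1}(x-z)\mu\,dt+\Psi_{\tau_1}-\Psi_{\tau_0}\Big]\le E\int_{\tau_0}^{\tau_1}N\,(g^z-g^x)\,dt .\tag{B.1}$$

Now construct $z$ in time steps of length $1/n$. If $f(z,Y)>0$ at the start of a step, let $z$ inject at the full rate during that step. Otherwise let it release at the full rate, and rest at $0$ if it gets there. Once $z$ meets $x$, let it follow $x$; from then on $g^z=g^x$.

Before the meeting, $g^z_t$ is at most $1+\rho$ times the absolute change of $f(z,Y)$ since the start of the step. While $z$ rests at $0$, this uses $f(0,\cdot)\ge0$. By dominated convergence, the right side of (B.1) is at most $\varepsilon$ for large $n$.

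After $\tau_1$, continue $z$ as in (2.2). By (3.1), the remaining difference in expected profit is at most $E\Psi_{\tau_1}$. This proves the inequality in (i).

For $\tau_0=0$ it gives $W(q')-W(q)\le N_0\int_q^{q'}f(\ell,Y_0)\,d\ell$. The bound on $D(q)$ follows as $q'\downarrow q$.

(ii) Take $\tau_1=T-1$. The same calculation gives (B.1) with the inequality reversed. Let $x$ follow the stepwise rule until it meets $z$, resting at $1$ if it gets there. Since $f(1,\cdot)\le0$, its defect before the meeting tends to zero as above. After $\tau_1$, continue $x$ as in (2.3). We obtain
$$E\int_{\tau_0}^T(x-z)\mu\,dt\ge E\Psi_{\tau_0}-E\,G(Y_{T-1})-\varepsilon .$$
The density of $Y_{T-1}$ is at most $1/\sqrt T$, which proves (ii). ∎
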